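\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\e}{{\rm e}}

\begin{document}

\title{A Short Proof for the Event-based Parameter Switching Method in Cybersecurity Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Event-based Parameter Switching}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Liu, Lu and Lang on event-based switching of reactive defenses against push-based attacks. Under their M-matrix condition, every compromise probability is at most a constant multiple of the target exponential, and the switches of each node are uniformly separated in time. A matching lower bound holds at every node where the low-cost defense alone does not converge faster than the target, and this condition is necessary. The proof uses two barriers and one bound on a derivative. It covers arbitrary graphs, initial states and positive trigger weights.
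\end{abstract}

\section{Introduction}

Cybersecurity dynamics \cite{Xu14} describes the security of a whole network by equations for the interaction of attacks and defenses. Strong defenses are expensive, so a defender would like to use them only as much as a prescribed speed of recovery requires.

Liu, Lu and Lang \cite{LLL} proposed a decentralized rule for this purpose. A node turns on a strong defense when its weighted compromise probability reaches $\e^{-\iota t}$, and returns to a weak one when it falls to $L\e^{-\iota t}$, where $0<L<1$. Their main result \cite[Theorem~1]{LLL} says that every node then converges to zero at the speed of $\e^{-\iota t}$, without Zeno behavior (infinitely many switches in finite time). It assumes an M-matrix condition on the strong defense, and that the weak defense alone is slower than the target.

\subsection{Our Contributions}

We prove this theorem under the same two assumptions, stated as (A) and (B) below. Our conclusion is a two-sided bound $a_v\e^{-\iota t}\le i_v(t)\le b_v\e^{-\iota t}$ for $t\ge1$ on the compromise probability of node $v$, together with an explicit minimum time between its switches.

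The original proof tries to confine the state by the upper threshold itself, and then follows a node through its control cycles. We place the barriers \emph{strictly outside} the two thresholds. A node that meets such a barrier is in a known defense setting, whatever its history, so the cycles need no analysis. Zeno behavior is excluded because, after multiplication by $\e^{\iota t}$, the state moves at bounded speed and must cross a fixed gap between switches.

This removes the diagonal Lyapunov lemma, the time-dependent speed indices, the separate Zeno arguments for the two settings, and the transcendental equation used in \cite{LLL}. The only cited result we need is the Perron--Frobenius theorem. For the parameters simulated in \cite{LLL} even that is unnecessary, and the lower bound takes one line (Remark~\ref{rem:easy}).

The change of barriers also repairs the argument. The original proof asserts along the way that a node never exceeds the upper threshold after its first return to the weak defense, and that it switches infinitely often. Neither assertion is part of the theorem, and both can fail under its assumptions. We give an example, and then conditions under which a node eventually stays at or below the upper threshold and switches infinitely often.

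\subsection{Related Work}

The preventive and reactive defense model goes back to \cite{LPX07}. Zheng, Lu and Xu \cite{ZLX} proved its global stability for constant parameters, using the fact that the system is cooperative. The closest work to ours is \cite{LLL}, which contains the only earlier proof of the theorem that we know. We keep three of its ideas: bounding the attack term by its linearization, multiplying by $\e^{\iota t}$, and examining a first time of contact.

The other ingredients are classical. A positive vector $b$ with $Jb>0$ is a standard stability certificate for positive systems; see \cite{BP} and \cite[Proposition~1]{Rantzer}. Perron vectors and subsolutions are standard in epidemic and cooperative systems \cite{LY,Smith}. Two-valued switching at time-varying thresholds, with a safety distance between the thresholds and the guaranteed bounds, is the bang-bang funnel control of Liberzon and Trenn \cite{LT}, which Berger \cite{Berger} applied to an epidemic model. Bounding inter-event times by a distance over a speed is common in event-based control, including with exponentially decreasing thresholds \cite{SDJ}. Our contribution is to combine these tools into a short and complete proof for the rule of \cite{LLL}.

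\subsection{Paper Outline}

Section~\ref{sec:model} recalls the model and the assumptions. Section~\ref{sec:main} states the trigger rule and proves the theorem. Section~\ref{sec:thresholds}, which the proof does not use, treats the two intermediate assertions. Section~\ref{sec:conclusion} closes with open problems.

\section{Problem Statement}
\label{sec:model}

\subsection{Review of the Push-based Dynamics}

Let $G=(V,E)$ be a finite directed graph without loops, and let $N_v=\{u:(u,v)\in E\}$. An undirected edge counts in both directions. Each edge carries an attack probability $\gamma_{uv}\in(0,1]$. The compromise probabilities $i=(i_v)_{v\in V}$ start in $[0,1]^V$ and satisfy
\begin{equation}
\label{eq:model}
\dot i_v=-\beta_v i_v+F_v(i),\qquad
F_v(i)=(1-i_v)\Big[1-\prod_{u\in N_v}(1-\gamma_{uv}i_u)\Big].
\end{equation}
The reactive defense $\beta_v=\beta_v(t)$ is piecewise constant. It takes a low-cost value $\beta_-$ or a high-cost value $\beta_+$, where $0<\beta_-<\beta_+$.

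Let $K_{vu}=\gamma_{uv}$ for $(u,v)\in E$, and $K_{vu}=0$ otherwise. Vector inequalities, strict or not, are meant in every component. The cube $[0,1]^V$ is invariant, because $\dot i_v\ge0$ on the face $i_v=0$ and $\dot i_v<0$ on the face $i_v=1$. On the cube, $F_v$ is nondecreasing in each $i_u$ with $u\ne v$. The union bound and expansion of the product give
\begin{equation}
\label{eq:F}
0\le F(i)\le Ki,\qquad F(i)=Ki+O(\|i\|^2).
\end{equation}

Call a node \emph{exposed} if a directed path, possibly of length zero, leads to it from a node with positive initial state. Unexposed nodes form a closed subsystem starting at zero, so they stay at zero. Exposed nodes are positive for all $t>0$. Indeed, $\e^{\beta_+t}i_v$ is nondecreasing, so $i_v(t)=0$ forces $i_v\equiv0$ on $[0,t]$. Then $F_v(i)\equiv0$ there, so $i_u\equiv0$ on $[0,t]$ for all $u\in N_v$, and so on backwards along every path to $v$.

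\subsection{Problem Statement: Attaining a Target Speed}

Fix a target rate $\iota>0$. In \cite[Section~3.1]{LLL}, the target is required to lie between the speeds of the two constant defenses. The requirement on the high-cost defense is the following M-matrix condition.
\begin{itemize}
\item[(A)] The matrix $J=(\beta_+-\iota)I-K$ is monotone, that is, $J^{-1}$ exists and has nonnegative entries.
\end{itemize}
The matrix in \cite{LLL} is indexed as the transpose of ours, which does not affect (A).

The requirement on the low-cost defense is that it alone be slower than the target. We need only a weak form of this, and only at the node under consideration. Let $j(t)$ solve \eqref{eq:model} with $j(0)=i(0)$ and with $\beta_u\equiv\beta_-$ at all nodes.
\begin{itemize}
\item[(B)] At node $v$, the low-cost dynamics is not faster than the target: $\e^{\iota t}j_v(t)$ does not tend to $0$.
\end{itemize}
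Remark~\ref{rem:necessary} shows that (B) cannot be weakened.

\subsection{Notations}

Table~\ref{tab:notation} collects the main symbols.

\begin{table}[htbp]
\centering
\caption{Main symbols.\label{tab:notation}}
\begin{tabular}{|c|p{0.72\textwidth}|}
\hline
$i(t)$, $j(t)$ & the controlled state, and the state under constant low-cost defense\\ \hline
$x(t)$ & the rescaled state $\e^{\iota t}i(t)$\\ \hline
$K$, $J$ & the attack matrix, and $(\beta_+-\iota)I-K$\\ \hline
$p$, $L$ & the vector of trigger weights, and the ratio of the two thresholds\\ \hline
$t_k^v$, $\tau_k^v$ & the times of the $k$-th high-cost and low-cost events at $v$\\ \hline
$I$, $\mathbf 1$ & the identity matrix, and the all-ones vector\\ \hline
\end{tabular}
\end{table}

\section{Convergence Speed and Zeno-freeness}
\label{sec:main}

\subsection{Restating the Event-based Parameter Switching Rule}

Fix $L\in(0,1)$ and a vector $p>0$. In \cite{LLL}, $p$ is the diagonal of a matrix $P$ satisfying a Lyapunov inequality for $J$. We allow any $p>0$.

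The rule compares $i_v/p_v$ with $\varphi_{up}(t)=\e^{-\iota t}$ and $\varphi_{low}(t)=L\e^{-\iota t}$. In terms of $x(t)=\e^{\iota t}i(t)$ both thresholds are constant, and the two cases of \cite[Definition~1]{LLL} merge into one.

\begin{definition}[event-based trigger rule]
\label{def:rule}
Let $\tau_0^v=0$ and, for $k\ge1$,
\[
t_k^v=\inf\{s\ge\tau_{k-1}^v:x_v(s)\ge p_v\},\qquad
\tau_k^v=\inf\{s\ge t_k^v:x_v(s)\le Lp_v\},
\]
with $\inf\emptyset=\infty$. Set $\beta_v=\beta_-$ on $[\tau_{k-1}^v,t_k^v)$ and $\beta_v=\beta_+$ on $[t_k^v,\tau_k^v)$.
\end{definition}

Directly from the definition,
\begin{equation}
\label{eq:rule}
x_v\ge p_v\ \Longrightarrow\ \beta_v=\beta_+,\qquad\quad
x_v\le Lp_v\ \Longrightarrow\ \beta_v=\beta_-.
\end{equation}
In particular, $x_v$ is continuously differentiable near any time at which it lies outside $[Lp_v,p_v]$. By \eqref{eq:model} and \eqref{eq:F}, away from the switches of $v$,
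\begin{equation}
\label{eq:x}
(\iota-\beta_v)x_v\ \le\ \dot x_v\ \le\ (\iota-\beta_v)x_v+(Kx)_v.
\end{equation}

\subsection{Analyzing the Rule with Two Barriers}

We use the Perron--Frobenius theorem in the following form \cite[Theorem~8.3.1]{HJ}: a nonnegative square matrix with spectral radius $\rho$ has an eigenvector $q\ge0$, $q\neq0$, with eigenvalue $\rho$.

\begin{theorem}
\label{thm:main}
Assume {\rm(A)}. For any $p>0$, $L\in(0,1)$ and $i(0)\in[0,1]^V$, system \eqref{eq:model} under Definition~\ref{def:rule} has a solution on $[0,\infty)$, and every node $v$ has the following properties.
\begin{enumerate}
\item[\rm(i)] There is $b_v>0$ such that $i_v(t)\le b_v\varphi_{up}(t)$ for all $t\ge0$.
\item[\rm(ii)] There is no Zeno behavior. For all $k\ge1$,
\[
\tau_k^v\ge t_k^v+\eta_v,\qquad t_{k+1}^v\ge\tau_k^v+\eta_v,
\qquad\text{where }\ \eta_v=\frac{(1-L)p_v}{\beta_+b_v}.
\]
\item[\rm(iii)] If {\rm(B)} holds at $v$, there is $a_v>0$ such that $i_v(t)\ge a_v\varphi_{up}(t)$ for all $t\ge1$. Thus $i_v$ converges to zero at the same speed as $\varphi_{up}$.
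\end{enumerate}
\end{theorem}

\begin{proof}
Construct the solution from one event to the next. This defines it on an interval $[0,T^*)$, where $T^*<\infty$ only if events accumulate at $T^*$. The first two steps take place on this interval.

\smallskip
i) {\em Step one: the upper barrier.}
The matrix $J^{-1}$ is nonnegative and has no zero row, so $J^{-1}\mathbf 1>0$. A large multiple $b$ of this vector satisfies
\[
b>p,\qquad b>x(0),\qquad Jb>0.
\]
We claim that $x(t)<b$ for all $t$. Otherwise, at a first time of contact, $x\le b$ and some node $v$ has $x_v=b_v$ and $\dot x_v\ge0$. Since $b_v>p_v$, \eqref{eq:rule} and \eqref{eq:x} give
\[
\dot x_v\le(\iota-\beta_+)b_v+(Kb)_v=-(Jb)_v<0,
\]
a contradiction.

\smallskip
ii) {\em Step two: the time between switches.}
Since $0\le x<b$ and $Kb<(\beta_+-\iota)b$, \eqref{eq:x} gives $|\dot x_v|\le\beta_+b_v$ in both settings. Between consecutive switches, $x_v$ crosses the interval $[Lp_v,p_v]$, which takes time at least $\eta_v$. There are finitely many nodes, so events cannot accumulate and $T^*=\infty$. This proves (i) and (ii).

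\smallskip
iii) {\em Step three: the lower barrier.}
Let (B) hold at $v$, so that $v$ is exposed. Keep only the exposed nodes that have a path to $v$, and restrict all vectors and matrices to them. A discarded node with an edge to a kept node is unexposed and stays at zero, so the equations of the kept nodes do not change. Now $i(t)>0$ for $t>0$.

Let $\rho$ be the spectral radius of $K$. By \eqref{eq:F} and $\e^{Kt}\ge0$,
\begin{equation}
\label{eq:linear}
j(t)\le\e^{-\beta_-t}\e^{Kt}i(0),
\end{equation}
so (B) forces $\beta_--\rho\le\iota$. Take $q\ne0$ with $0\le q\le\mathbf 1$ and $Kq=\rho q$. Since $\rho q_w\ge\gamma_{uw}q_u$ for each edge $(u,w)$, positivity of $q$ propagates along edges, and hence $q_v>0$. By \eqref{eq:F}, there is $D>0$ such that
\[
F(sq)\ge(\rho s-Ds^2)\,q\qquad\text{for }0\le s\le1.
\]

For $t\ge1$ let $h(t)=\varepsilon/(\e^{\iota t}-1)$. Then $\dot h=-\iota h-(\iota/\varepsilon)h^2$, and $\e^{\iota t}h(t)$ decreases to $\varepsilon$. Choose $\varepsilon>0$ so small that
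\[
\iota/\varepsilon>D,\qquad h(1)\le1,\qquad h(1)q<i(1),\qquad \e^{\iota}h(1)q<Lp.
\]
We claim that $i(t)>h(t)q$ for all $t\ge1$. Otherwise, at a first time of contact, $i\ge hq$ and some node $u$ has $i_u=hq_u>0$ and $\dot i_u\le\dot hq_u$. Here $x_u<Lp_u$, so $\beta_u=\beta_-$ by \eqref{eq:rule}. Also $F_u(i)\ge F_u(hq)$ by monotonicity in the other coordinates. Therefore
\[
\dot i_u\ge(-\beta_-h+\rho h-Dh^2)q_u\ge(-\iota h-Dh^2)q_u>\dot hq_u,
\]
a contradiction. This proves (iii) with $a_v=\varepsilon q_v$. \qed
\end{proof}

In \cite{LLL}, convergence speed means the exponential rate averaged over time. Parts (i) and (iii) give this average with an error bound: for $t\ge1$ and $\Delta t>0$,
\[
\left|-\frac1{\Delta t}\ln\frac{i_v(t+\Delta t)}{i_v(t)}-\iota\right|
\le\frac{\ln(b_v/a_v)}{\Delta t}.
\]
Thus Theorem~\ref{thm:main} contains \cite[Theorem~1]{LLL}.

\subsection{Remarks on the Lower Bound}

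\begin{remark}
\label{rem:easy}
Suppose $\beta_-\le\iota$ and $i_v(0)>0$, as in the simulations of \cite{LLL}. Then Step three reduces to one line: $x_v$ is nondecreasing while $x_v\le Lp_v$, so
\[
x_v(t)\ge\min\{i_v(0),Lp_v\}\qquad\text{for all }t\ge0.
\]
The same line suffices if one postulates, as the original proof does, that the controlled node decays more slowly than the target throughout its low-cost phases. Step three avoids any such assumption on the controlled trajectory.
\end{remark}

\begin{remark}
\label{rem:necessary}
Condition (B) is necessary. Suppose it fails at $v$. If $v$ is unexposed, then $i_v\equiv0$. Otherwise, restrict the graph as in Step three. If $\beta_--\rho\le\iota$, the barrier argument would apply to $j$ and give (B). Hence $\beta_--\rho>\iota$. The bound \eqref{eq:linear} also holds for $i$, since $\beta_u\ge\beta_-$, so $i_v$ decays at an exponential rate strictly greater than $\iota$.
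\end{remark}

\section{The Trajectory and the Two Thresholds}
\label{sec:thresholds}

\subsection{An Example}

The proof in \cite{LLL} asserts that $x_v\le p_v$ after time $\tau_1^v$, and that every node switches infinitely often. It infers $Jp>0$ from the positive definiteness of $JP+PJ$, which does not follow. The next example shows that both assertions can fail.

\begin{example}
Let $G$ be an undirected star with center $c$ and $10^4$ leaves, with all $\gamma_{uv}=10^{-4}$. Take the values $\beta_+=0.8$, $\beta_-=0.1$ and $\iota=L=0.5$ used in \cite{LLL}. The matrix $K$ is symmetric with spectral radius $0.01$. So $J=0.3I-K$ is monotone and positive definite, and $P=I$, that is $p=\mathbf 1$, is an admissible choice in \cite{LLL}. Start with $i_c(0)=1$ and all leaves at $0$. Every node is exposed and $\beta_-<\iota$, so (B) holds everywhere.

Each leaf satisfies $i_u(t)\le10^{-4}t$, so $F_c(i(t))\le10^{-4}t$. If the center stayed in the high-cost setting on $[0,3)$, we would have
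\[
i_c(3)\le\e^{-2.4}+4.5\cdot10^{-4}<0.1<\varphi_{low}(3).
\]
Hence $\tau_1^c<3$.

Each leaf is positive for $t>0$ and satisfies $\dot x_u\ge0.4x_u$ while $x_u\le\frac12$. So eventually $x_u\ge\frac12$ for all leaves, and then $(Kx)_c\ge\frac12$. By \eqref{eq:F} and Theorem~\ref{thm:main}(i),
\[
\dot x_c\ge-0.3x_c+\tfrac12-o(1),
\qquad\text{so}\qquad
\liminf_{t\to\infty}x_c(t)\ge\tfrac53>p_c.
\]
The center therefore ends up permanently above its upper threshold, and it switches only finitely often. By Theorem~\ref{thm:main}, it still converges at the target speed.
\end{example}

\subsection{Recovering the Two Properties}

With suitable weights, the argument of Step one gives the behavior described in \cite{LLL}, after a transient.

\begin{proposition}
Assume {\rm(A)} and $Jp>0$.
\begin{enumerate}
\item[\rm(i)] There is $T\ge0$ such that $i(t)\le\varphi_{up}(t)\,p$ for all $t\ge T$. If $i(0)\le p$, one can take $T=0$.
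\item[\rm(ii)] If also $Kp<L(\beta_+-\iota)p$ and $\beta_-<\iota$, then every exposed node switches infinitely often.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $\delta>0$ with $Jp>\delta p$, and the least $T\ge0$ with $x(0)\le(1+\delta T)p$. For $\sigma>0$ let $r(t)=1+\sigma+\delta\max\{T-t,0\}$. At a first contact of $x$ with $rp$, the touching node is in the high-cost setting, so
\[
\dot x_v\le-r(Jp)_v<-\delta p_v.
\]
This is impossible, because the left derivative of $r$ is at least $-\delta$. Hence $x<rp$, and letting $\sigma\to0$ proves (i).

For (ii), in a high-cost phase after time $T$ we have $x_v>Lp_v$ and $x\le p$. So $\dot x_v\le(Kp)_v-L(\beta_+-\iota)p_v$, a negative constant. In a low-cost phase, $\dot x_v\ge(\iota-\beta_-)x_v$ with $x_v>0$ for $t>0$. Neither phase can last forever. \qed
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Placing the barriers outside the switching thresholds gives a short proof of the theorem of Liu, Lu and Lang. Under the M-matrix condition (A), the rule is Zeno-free and every node converges at least as fast as the target. A node converges at exactly the target speed if and only if (B) holds there.

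Several questions remain. We have treated the rule with continuous observation of the probability state. What bounds hold when the state is estimated from binary samples, as in \cite[Section~4]{LLL}? Which weights $p$ and ratios $L$ minimize the time spent in the high-cost setting? Can similar barriers handle rules that switch the parameters $\gamma_{uv}$?

\end{document}
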